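# Near-completeness of fixed weighting for FDR control under PRDS, in concave random effects models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted Benjamini–Hochberg procedures control the false discovery rate (FDR) under positive regression dependence (PRDS). We prove a converse. Fix $\pi_0\in(0,1)$ and take any procedure, possibly randomized or non-monotone, that controls the FDR at level $\alpha$ under PRDS. Then there is one deterministic weight vector which, used at level $\alpha/\pi_0$, matches the power of the procedure at every rejection volume $r$, up to $8\alpha r/\pi_0$. This holds for any number $m$ of tests, simultaneously in all independent random effects models with concave alternative distribution functions and null probabilities at least $\pi_0$. The level $\alpha/\pi_0$ is optimal as $\alpha\to0$, and the remainder improves to the optimal value $\alpha r$ as $\pi_0\to1$.

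As an application, suppose that the alternatives are known but their proportion is not. Under PRDS, reaching a quarter of the median number of rejections of the best weighting costs, in the worst case, a factor of order $\sqrt{\log m}$ in the level for Gaussian alternatives and $\log m$ for concave ones. This holds for large $m$ and $\alpha\ge m^{-1/4}$, with levels capped at one. Under independence, multi-weighting pays only a constant factor.

## 1 Introduction

### 1.1 Generalities

The linear step-up procedure of Benjamini and Hochberg [2] controls the FDR under independence and, more generally, under PRDS [3]. The guarantee survives if the $p$-values are divided by weights fixed in advance [7, 4].

Under independence much more is allowed. The weights may depend on the number of rejections [15, 16], or be learned from the data [10, 13]; see also [6] for asymptotic control. One would like to keep these gains in power together with the PRDS guarantee.

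### 1.2 The weighting problem under positive dependence

Roquain and van de Wiel [15] observed that the best weight vector depends on the rejection volume $r$. They therefore ran step-wise procedures with a matrix $\mathbf W=(w_i(r))$ of weights. Under independence this needs only a mild correction. Under PRDS they divided the weights by a factor $\gamma(\mathbf W)\le 1+1/2+\dots+1/m$. In their simulations, the corrected procedure was then almost always beaten by every single column of $\mathbf W$, and they concluded that the correction was probably too conservative.

Barber and Samworth [1] showed that the step-up procedure applied to compound $p$-values, a class containing the multi-weighted step-up procedures, can lose a factor $\log m$ under PRDS. Like the earlier bounds of Guo and Rao [9] under arbitrary dependence, this concerns one algorithm. Another procedure might estimate the rejection volume, or check the fit of the guessed model before relying on it. So the underlying question remains: can *any* procedure valid under PRDS do substantially more than fixed weighting?

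General representations of FDR procedures exist, through compound e-values [11] or closure [20], and complete classes of e-value procedures are studied in [19]. To our knowledge, they give no explicit class that bounds the power attainable under PRDS. Exact domination cannot be expected, since the linear step-up procedure has small uniform improvements [18]; see also the optimal procedures for two or three tests in [17].

### 1.3 Contributions of the paper

We answer the question in the negative, when power is evaluated in independent random effects models with concave alternatives and null probabilities at least $\pi_0$.

Theorem 3.1 attaches to every PRDS-valid procedure one weight vector that matches its power at every rejection volume, up to a remainder. The vector does not depend on the model, so it also matches whatever the procedure learns about the model from the data.

For example, take $\alpha=0.05$, $\pi_0$ close to one and $k$ large. Suppose that in one of these models the procedure makes $k$ rejections with probability close to one. Then so many true signals are within reach of the fixed weights that the weighted step-up procedure at level $0.057$ makes $0.89k$ *true* discoveries, also with probability close to one.

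Theorem 4.1 applies this to the problem of [15]. It gives the exact worst-case order of the price of adapting to the rejection volume under PRDS, over all procedures.

The main proof combines a least favorable mixture argument with a common shock construction in the spirit of Marshall and Olkin [14]. The construction embeds arbitrarily many alternative models in one PRDS distribution.

Section 2 sets the notation. Section 3 states the main results and Section 4 the application. Section 5 discusses their scope. The proofs are in Section 6, with technical lemmas in the appendix.

## 2 Preliminaries

### 2.1 Setting

We observe $\mathbf p=(p_1,\dots,p_m)\in[0,1]^m$. The true and false null hypotheses are indexed by $\mathcal H_0$ and $\mathcal H_1$, and $p_i$ is uniform for $i\in\mathcal H_0$. A *procedure* is a set $R\subset\{1,\dots,m\}$ that is a measurable function of $\mathbf p$ and of an independent randomization. Its FDR is $\mathbb E[|R\cap\mathcal H_0|/(|R|\vee1)]$.

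The $p$-values are *PRDS on $\mathcal H_0$* if $u\mapsto\mathbb P(\mathbf p\in D\mid p_i=u)$ is nondecreasing for every $i\in\mathcal H_0$ and every nondecreasing measurable set $D$. We call $R$ *PRDS-valid at level $\alpha$* if its FDR is at most $\alpha$ for every $\mathcal H_0$ and every such distribution.

### 2.2 Weighted and multi-weighted procedures

A weight vector $\mathbf w$ has nonnegative entries with sum $m$. For a level $a>0$ and a volume $r\ge0$, put
$$L_{a,\mathbf w}(r)=\{i:\ p_i\le a w_i r/m\}.$$
The weighted linear step-up procedure $\mathbf{LSU}_a(\mathbf w)$ is $L_{a,\mathbf w}(\hat r)$, where $\hat r$ is the largest integer $r$ with $|L_{a,\mathbf w}(r)|\ge r$. It contains every self-consistent set:
$$B\subset L_{a,\mathbf w}(|B|)\ \Longrightarrow\ B\subset\mathbf{LSU}_a(\mathbf w).\tag{1}$$

We use the following result of Blanchard and Roquain [4]. Under PRDS, if $|R|$ is a nonincreasing function of each $p$-value, then
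$$\mathbb E\left[\frac{\mathbf 1\{p_i\le c|R|\}}{|R|\vee1}\right]\le c\qquad(i\in\mathcal H_0,\ c\ge0).\tag{2}$$
In particular, $\mathbf{LSU}_a(\mathbf w)$ is PRDS-valid at level $a$.

A multi-weighted procedure uses thresholds $t_i(r)$ that are nondecreasing in $r$ and satisfy $\sum_i t_i(r)=ar$. By [15, Theorem 3.1], the step-up procedure with thresholds $t_i(r)/(1+t_i(m))$ has FDR at most $a$ under independence.

### 2.3 Random effects models and power

Fix $\pi_0\in(0,1)$ and put $\pi_1=1-\pi_0$. Write $H_i=\mathbf 1\{i\in\mathcal H_1\}$.

**Definition 2.1.** The class $\mathcal M(\pi_0)$ consists of the models in which:

- the pairs $(H_i,p_i)$ are independent;
- $\theta_i=\mathbb P(H_i=1)\le\pi_1$;
- given $H_i=0$, $p_i$ is uniform;
- given $H_i=1$, $p_i$ has a nonincreasing density $f_i$.

The $\theta_i$ and $f_i$ may vary freely with $i$. We write $F_i$ for the concave c.d.f. of $f_i$. We put $s_i=\theta_if_i$, and we write $g_i=1-\theta_i+s_i$ and $G_i$ for the marginal density and c.d.f. of $p_i$. Distribution functions are extended by $1$, and densities by $0$, beyond $1$.

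Following [15], the power of a weight vector at volume $r>0$ is
$$\mathrm{Pow}_r(a,\mathbf w)=\mathbb E|L_{a,\mathbf w}(r)\cap\mathcal H_1|=\sum_{i}\theta_iF_i(aw_ir/m).$$
For an arbitrary procedure we put
$$\mathrm{Pow}_r(R)=r\,\mathbb E\left[\frac{|R\cap\mathcal H_1|}{|R|\vee r}\right].$$
For integer $r$, this is the expected number of true discoveries when a list longer than $r$ is cut down to $r$ items at random.

## 3 Near-completeness of fixed weighting

Throughout, $\alpha\in(0,1)$ and
$$\bar\alpha=\alpha/\pi_0,\qquad C=\min\{e+5\pi_1,\ 1+10\pi_1^{1/3}\},\qquad \varepsilon=\alpha+C\bar\alpha .$$
Thus $C<8$, and $C\to1$ as $\pi_0\to1$.

### 3.1 Comparison at each rejection volume

**Theorem 3.1.** *Let $R$ be PRDS-valid at level $\alpha$. There is a weight vector $\mathbf w$, depending only on $R$, $\alpha$ and $\pi_0$, such that for every model in $\mathcal M(\pi_0)$ and every $r>0$,*
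$$\mathrm{Pow}_r(R)\le\mathrm{Pow}_r(\bar\alpha,\mathbf w)+C\bar\alpha\,r,\tag{3}$$
$$\mathbb E\left[\frac{|(R\cap\mathcal H_1)\setminus L_{\bar\alpha,\mathbf w}(r)|}{|R|\vee1}\right]\le\frac{\mathrm{Pow}_r(\bar\alpha,\mathbf w)}{r}+C\bar\alpha.\tag{4}$$

The proof is in Sections 6.1 and 6.2. The idea is the following. Suppose that no weight vector serves all the models in which $R$ is powerful. By duality, there is a mixture of these models that makes little demand on any single hypothesis. We build a PRDS distribution which, on disjoint events, reproduces each of these models exactly, with true nulls playing part of the signal. The FDR of $R$ is then too large.

### 3.2 Comparison with the weighted step-up procedure

**Corollary 3.2.** *With $R$ and $\mathbf w$ as in Theorem 3.1, the following hold in every model of $\mathcal M(\pi_0)$.*

*(i) Let $k,\eta>0$ and suppose that $\gamma=\mathbb P(|R|\ge k)-\varepsilon-\eta$ is positive. Then, with probability at least $1-e^{-\eta^2k/2}$, the procedure $\mathbf{LSU}_{\bar\alpha/\gamma}(\mathbf w)$ makes at least $\gamma k$ true discoveries.*

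*(ii) For every $K\ge1$,*
$$\mathbb E\left[\frac{|R\setminus\mathbf{LSU}_{K\bar\alpha}(\mathbf w)|}{|R|\vee1}\right]\le\varepsilon+\frac{3+2\log K}{K}.$$

Part (ii) compares the rejected sets themselves, and it needs no lower bound on their size. Like (3) and (4), it is linear in the distribution. It therefore extends to mixtures of models in $\mathcal M(\pi_0)$, for instance when the $(\theta_i,F_i)$ are drawn from an arbitrary random field.

### 3.3 Optimality of the constants

**Proposition 3.3.** *Fix $\pi_0\in(0,1)$.*

*(i) For every $x\in(0,1)$ there is $c>0$ with the following property. For every $\alpha<\pi_0$ and all large $m$, there are a procedure $R$ that is PRDS-valid at level $\alpha$, a model in $\mathcal M(\pi_0)$ and a volume $r$ such that*
$$\mathrm{Pow}_r(R)\ge\max_{\mathbf w}\mathrm{Pow}_r(x\bar\alpha,\mathbf w)+(c-\alpha)r.$$

*(ii) For every $\alpha\in(0,1)$ and $a,\eta>0$, there are $m$ and a procedure $R$ that is PRDS-valid at level $\alpha$ with the following property. For every $\mathbf w$, some model in $\mathcal M(\pi_0)$ and some $r$ satisfy*
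$$\mathrm{Pow}_r(R)\ge\mathrm{Pow}_r(a,\mathbf w)+(\alpha-\eta)r.$$

By (i), the factor $1/\pi_0$ in the level cannot be lowered if the remainder is to vanish with $\alpha$. By (ii), no level independent of $m$ allows a remainder below $\alpha r$. This is the limit of the remainder in (3) as $\pi_0\to1$.

## 4 Application: the price of adapting to the rejection volume

Suppose that $\mathbf F=(F_1,\dots,F_m)$ is known and that $\theta_i=\theta$ for an unknown $\theta\in(0,1/2]$. This is the setting of [15, Section 6]. The optimal weight matrix does not depend on $\theta$, but its relevant column does.

Let $\mathrm{med}(R)$ be the largest integer $k$ with $\mathbb P(|R|\ge k)\ge1/2$, and put
$$k^\star(\theta)=\max_{\mathbf w}\ \mathrm{med}(\mathbf{LSU}_\alpha(\mathbf w)).$$
We use medians because a procedure can inflate its mean by rejecting everything with probability $\alpha$.

Call $R$ *adaptive* if $\mathrm{med}(R)\ge\lfloor k^\star(\theta)/4\rfloor$ for every $\theta\in(0,1/2]$. Let $A(\mathbf F)$ be the infimum of the levels at which some adaptive procedure is PRDS-valid. We call $\mathbf F$ *Gaussian* if $F_i(t)=\overline\Phi(\overline\Phi^{-1}(t)-\mu_i)$ with $\mu_i\ge0$, where $\overline\Phi$ is the standard normal tail.

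**Theorem 4.1.** *Let $m$ exceed a universal constant and let $m^{-1/4}\le\alpha<1$. With universal constants in $\asymp$, the following hold.*

*(i) Over all $\mathbf F$ with nonincreasing densities, $\ \sup_{\mathbf F}A(\mathbf F)\asymp\min(1,\alpha\log m)$.*

*(ii) Over all Gaussian $\mathbf F$, $\ \sup_{\mathbf F}A(\mathbf F)\asymp\min(1,\alpha\sqrt{\log m})$.*

*(iii) If $\alpha<1/8$, then for every $\mathbf F$ as in (i), some multi-weighted procedure is adaptive and has FDR at most $8\alpha$ under independence.*

Part (iii) is a direct consequence of [15] and is included for contrast. Part (i) shows that the worst-case order of the PRDS correction in [15] cannot be improved by any procedure. Part (ii) shows that in the Gaussian model the worst-case price is smaller, but still unbounded.

## 5 Discussions and conclusion

### 5.1 Discussion: weights learned from the data

Theorem 3.1 makes no assumption on how $R$ uses the $p$-values. It may fit a model, exploit clusters or smoothness, or run a diagnostic for dependence first. If it is PRDS-valid, then within $\mathcal M(\pi_0)$ its power is matched, in the sense of (3), by weights chosen before seeing the data.

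### 5.2 Discussion: scope of the assumptions

The proof uses validity only for PRDS distributions whose non-null $p$-values are stochastically smaller than uniform. These distributions are not Gaussian, however. We claim nothing about procedures that are valid only under Gaussian correlation, such as the equi-correlation simulated in [15].

Power is compared only in $\mathcal M(\pi_0)$ and its mixtures. The weight vector comes from a minimax argument, and we give no algorithm to compute it from $R$.

### 5.3 Conclusion

Self-consistency with fixed weights was known to be sufficient for FDR control under PRDS. In concave random effects models it is also necessary, on average and up to the remainder in Theorem 3.1. A substantial gain over fixed weights in these models therefore requires a narrower dependence assumption. It remains open whether a similar theorem holds when power is evaluated with dependent null $p$-values.

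## 6 Proofs

### 6.1 A dual inequality

Let $R$ be PRDS-valid at level $\alpha$. For a model $P\in\mathcal M(\pi_0)$, let $\phi_i(u)$ be the expectation of $\mathbf 1\{i\in R\}/(|R|\vee1)$ when $p_i$ is set to $u$ and the other $p$-values follow $P$.

Given $(H_i)_i$, the $p$-values are independent, hence PRDS. So $\sum_i(1-\theta_i)\int_0^1\phi_i\le\alpha$, and
$$\sum_i\int_0^1\phi_i\le\bar\alpha.\tag{5}$$
For $c\in[0,\infty)^m$, put
$$\Psi(P,c)=\sum_i\int_0^1\phi_i(u)\,(s_i(u)\wedge c_i)\,du .$$

**Proposition 6.1.** *There is $v\in[0,\infty)^m$ with $\sum_iv_i=\bar\alpha$ such that*
$$\Psi(P,c)\le C\bar\alpha+\sum_iv_ic_i\qquad\text{for all }P\in\mathcal M(\pi_0)\text{ and all }c.$$

*Proof.* The candidate vectors $v$ form a compact simplex, and each constraint is closed. So it suffices to treat finitely many pairs $(P_j,c_{\cdot j})$, $j=1,\dots,J$. We add an index $j$ to the quantities attached to $P_j$.

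By von Neumann's minimax theorem, it is enough to show that, for every probability vector $(\lambda_j)$,
$$\sum_j\lambda_j\Psi(P_j,c_{\cdot j})\le\bar\alpha(C+M),\qquad M=\max_i\sum_j\lambda_jc_{ij}.\tag{6}$$

Take the variable $N$, its generating function $\psi$ and the number $\tau$ given by Lemma A.1 for this $M$. Throw $N$ balls independently into $J$ cells with probabilities $\lambda_j$, and let $\xi\in\mathbb N^J$ be the vector of counts. Then
$$\mathbb E\prod_jy_j^{\xi_j}=\psi\Big(\sum_j\lambda_jy_j\Big).$$
We write $\mathbf e_j$ for the $j$-th unit vector. The event $\xi=\mathbf e_j$ will reproduce the model $P_j$.

**Step 1: the null $p$-values.** Fix $i$ and omit it from the notation. Put
$$q_j=(g_j-1)_+\wedge c_j,\qquad\bar q=\sum_j\lambda_jq_j .$$
Each $q_j$ is nonincreasing and at most $s_j$, so its integral is at most $\pi_1$. Also $\bar q\le M$.

Define $z(u)$ and $x_j(u)$ by
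$$\int_{z(u)}^1\frac{dt}{\psi(t)}=\int_0^u\bar q,\qquad x_j(u)=1-\int_0^uq_j(t)\,\psi(z(t))\,dt .$$
Since $0<\psi\le1$, these functions are well defined and nonincreasing, with values in $[\pi_0,1]$. Since $z'=-\bar q\,\psi(z)$ almost everywhere, we have $z=\sum_j\lambda_jx_j$.

Put
$$\beta_j(u)=(1-u)\lambda_jq_j(u)\psi'(z(u)),\qquad\beta_0=1-\sum_{j\ge1}\beta_j .$$
For $j\ge1$, the function $\beta_j$ is a product of nonnegative nonincreasing functions. Moreover $\beta_0\ge1-M\tau\ge0$.

Define $Q(\cdot\mid\xi)$ by
$$1-Q(u\mid\xi)=\frac{1-u}{\psi(z(u))}\prod_jx_j(u)^{\xi_j}.$$
It goes from $0$ to $1$, with derivative
$$n(u\mid\xi)=\Big(\frac{\beta_0(u)}{\psi(z(u))}+(1-u)\sum_j\xi_j\frac{q_j(u)}{x_j(u)}\Big)\prod_jx_j(u)^{\xi_j}\ \ge0.\tag{7}$$
So it is a c.d.f. It is nondecreasing in $\xi$, and $\mathbb E\,Q(u\mid\xi)=u$.

The derivative of $1/\psi(z)$ is $\bar q\,\psi'(z)/\psi(z)\le\tau\bar q$. Hence $1/\psi(z)\le1+\tau\pi_1$. With $\rho=\pi_0/(1+\tau\pi_1)$, formula (7) gives
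$$\rho(1-u)q_j(u)\ \le\ \rho\,n(u\mid\mathbf e_j)\ \le\ \pi_0+q_j(u)\ \le\ g_j(u).\tag{8}$$

**Step 2: the non-null $p$-values.** By (8),
$$K_j=\frac{G_j-\rho\,Q(\cdot\mid\mathbf e_j)}{1-\rho}$$
is a c.d.f. Moreover,
$$Q(u\mid\mathbf e_j)\le u+(1-u)\int_0^u(g_j-1)_+\le G_j(u).$$
The first inequality uses $\psi\le1$. For the second, note that $G_j(u)-u$ is concave and vanishes at $1$. Up to its maximum it equals $\int_0^u(g_j-1)_+$. After that point it is at least $1-u$ times its maximum. It follows that $K_j\ge Q(\cdot\mid\mathbf e_j)$.

Let $Q^+(\cdot\mid\xi)$ be the pointwise maximum of $Q(\cdot\mid\xi)$ and of those $K_j$ for which $\xi_j\ge1$. It is a c.d.f., it is nondecreasing in $\xi$, and $Q^+(\cdot\mid\mathbf e_j)=K_j$.

Now restore the index $i$. For any set $\mathcal H_0$, let the $p$-values be independent given $\xi$, with c.d.f. $Q_i(\cdot\mid\xi)$ if $i\in\mathcal H_0$ and $Q_i^+(\cdot\mid\xi)$ otherwise. The null $p$-values are uniform, and the others are stochastically smaller than uniform.

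**Step 3: this distribution is PRDS.** Fix $i\in\mathcal H_0$ and omit it again. Let $\mathsf T_u$ and $\mathsf S_u$ be the laws on $\mathbb N^J$ with generating functions
$$\frac{\psi(\sum_j\lambda_jx_j(u)y_j)}{\psi(z(u))}\qquad\text{and}\qquad\frac{\psi'(\sum_j\lambda_jx_j(u)y_j)}{\psi'(z(u))}.$$
Let $\mathsf S_u^j$ be $\mathsf S_u$ shifted by $\mathbf e_j$. Computing $\mathbb E[n(u\mid\xi)\prod_jy_j^{\xi_j}]$ from (7) shows that the law of $\xi$ given $p_i=u$ is
$$\beta_0(u)\,\mathsf T_u+\sum_{j\ge1}\beta_j(u)\,\mathsf S_u^j .\tag{9}$$

Write $\preceq$ for the stochastic order on $\mathbb N^J$, and let $u<u'$. Recall from Lemma A.1 that $\psi(z)=a_0+a_1z+a_2e^{\Lambda(z-1)}$. We make three comparisons.

*(a) $\mathsf S_{u'}\preceq\mathsf S_u$.* The law $\mathsf S_u$ is a mixture of the point mass at $0$ and of a product of Poisson laws with means $\Lambda\lambda_jx_j(u)$. The mixing weights are proportional to $a_1$ and $a_2\Lambda e^{\Lambda(z(u)-1)}$. The Poisson means and the weight of the Poisson part are nonincreasing in $u$.

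*(b) $\mathsf T_u\preceq\mathsf S_u$.* Both laws distribute a random number of balls with the same cell probabilities $\lambda_jx_j/z$. The numbers of balls have the laws
$$\frac{\mathbb P(N=n)z^n}{\psi(z)}\qquad\text{and}\qquad\frac{(n+1)\mathbb P(N=n+1)z^n}{\psi'(z)} .$$
At $n=0$ the first is at least the second, by (13). For $n\ge2$ the ratio of the second to the first is $\Lambda\psi(z)/\psi'(z)\ge\Lambda/\tau\ge1$. So every upper tail of the second law is at least that of the first.

*(c) $\mathsf T_{u'}\preceq\mathsf T_u$.* Differentiating $\psi(\sum_j\lambda_jx_j(t)y_j)$ in $t$ gives
$$\psi(z(u))\,\mathsf T_u=\psi(z(u'))\,\mathsf T_{u'}+\int_u^{u'}\sum_j\lambda_j|x_j'(t)|\,\psi'(z(t))\,\mathsf S_t^j\,dt .$$
Thus $\mathsf T_u$ is a mixture of $\mathsf T_{u'}$ and of laws $\mathsf S_t^j$ with $t\le u'$. By (a) and (b), $\mathsf S_t^j\succeq\mathsf S_{u'}\succeq\mathsf T_{u'}$.

Now replace $\mathsf T_u$ and $\mathsf S_u^j$ in (9) by $\mathsf T_{u'}$ and $\mathsf S_{u'}^j$. By (a) and (c), this lowers the law. Then move the mass $\beta_j(u)-\beta_j(u')\ge0$ from $\mathsf S_{u'}^j$ to $\mathsf T_{u'}$. By (b), this lowers it again. So (9) is stochastically nonincreasing in $u$.

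Let $D$ be a nondecreasing set. Given $\xi$, the probability that $\mathbf p\in D$ when $p_i$ is set to $u$ is nondecreasing in $u$. It is nonincreasing in $\xi$, because all the conditional c.d.f.'s are nondecreasing in $\xi$. Integrating it against (9) shows that $\mathbb P(\mathbf p\in D\mid p_i=u)$ is nondecreasing in $u$.

**Step 4: the FDR.** Put each index in $\mathcal H_0$ independently with probability $\rho$, independently of $\xi$. By Step 3, the FDR averaged over this draw is at most $\alpha$.

The event $\xi=\mathbf e_j$ has probability $\lambda_j\mathbb P(N=1)$. Given this event, the pairs $(\mathbf 1\{i\in\mathcal H_0\},p_i)$ are independent, and $p_i$ has c.d.f.
$$\rho\,Q_i(\cdot\mid\mathbf e_j)+(1-\rho)K_{ij}=G_{ij}.$$
So $\mathbf p$ has exactly its law under $P_j$, and the conditional FDR is $\sum_i\int\phi_{ij}(u)\,\rho\,n_i(u\mid\mathbf e_j)\,du$. The lower bound in (8) gives
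$$\sum_j\lambda_j\sum_i\int_0^1\phi_{ij}(u)(1-u)q_{ij}(u)\,du\le\frac{\alpha}{\rho\,\mathbb P(N=1)}=\bar\alpha\,\frac{1+\tau\pi_1}{\mathbb P(N=1)} .$$

Finally, $g_{ij}-1=s_{ij}-\theta_{ij}$, and $uq_{ij}(u)\le us_{ij}(u)\le\pi_1$. Hence
$$s_{ij}\wedge c_{ij}\le q_{ij}+\pi_1\le(1-u)q_{ij}+2\pi_1 .$$
Combining the last two displays with (5) and (14) proves (6). ∎

### 6.2 Proof of Theorem 3.1

Take $v$ from Proposition 6.1. Put $w_i=mv_i/\bar\alpha$ and $t_i=v_ir$.

Define $\tilde\phi_i$ like $\phi_i$, with the denominator $|R|\vee r$. Then $\tilde\phi_i\le\phi_i$ and $\tilde\phi_i\le1/r$. For every $c$,
$$\mathrm{Pow}_r(R)=r\sum_i\int\tilde\phi_is_i\le r\Psi(P,c)+\sum_i\int(s_i-c_i)_+\le C\bar\alpha r+\sum_i\Big(t_ic_i+\int(s_i-c_i)_+\Big).$$
Choose $c_i=s_i(t_i)$ if $0<t_i<1$, choose $c_i=0$ if $t_i\ge1$, and let $c_i\to\infty$ if $t_i=0$. Since $s_i$ is nonincreasing, the $i$-th term becomes $\theta_iF_i(t_i)$. This proves (3).

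The left side of (4) is $\sum_i\int_{u>t_i}\phi_is_i$. If $t_i>0$, choose $c_i=\theta_iF_i(t_i)/t_i$. Then $s_i\le c_i$ beyond $t_i$, and $v_ic_i=\theta_iF_i(t_i)/r$. If $t_i=0$, let $c_i\to\infty$. Proposition 6.1 now gives (4). ∎

### 6.3 Proof of Corollary 3.2

Write $L(r)=L_{\bar\alpha,\mathbf w}(r)$ and $\mathrm{Pow}_r=\mathrm{Pow}_r(\bar\alpha,\mathbf w)$. Since the FDR of $R$ is at most $\alpha$,
$$\mathbb P(|R|\ge r)\le\frac{\mathbb E[|R|\wedge r]}{r}\le\frac{\mathrm{Pow}_r(R)}{r}+\alpha\le\frac{\mathrm{Pow}_r}{r}+\varepsilon.\tag{10}$$

*(i)* By (10), $|L(k)\cap\mathcal H_1|$ is a sum of independent Bernoulli variables with mean at least $(\gamma+\eta)k$, where $\gamma+\eta\le1$. By Lemma A.2(a), it is at least $\gamma k$ with the stated probability. On that event, $L(k)\subset\mathbf{LSU}_{\bar\alpha/\gamma}(\mathbf w)$ by (1).

*(ii)* By (4), the expected proportion of $R$ outside $L(r)$ is at most $\varepsilon+\mathrm{Pow}_r/r$. Put $x=2+2\log K$.

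If $\mathrm{Pow}_K\le x$, take $r=K$. By (1), $L(K)\subset\mathbf{LSU}_{K\bar\alpha}(\mathbf w)$ always holds, and the claim follows.

Otherwise, by continuity, there is $r>K$ with $\mathrm{Pow}_r=xr/K$. By (1), $L(r)\subset\mathbf{LSU}_{K\bar\alpha}(\mathbf w)$ unless $|L(r)|<r/K$. Since $\mathrm{Pow}_r\ge x$, Lemma A.2(a) bounds the probability of this event by
$$e^{-(x-1)^2/(2x)}\le e^{1-x/2}=1/K.$$
The total is at most $\varepsilon+(x+1)/K$. ∎

### 6.4 Proof of Proposition 3.3

*(i)* Choose $\delta\in(0,1/2)$ so small that
$$2c:=\delta\Big(1-x\,\frac{\pi_0+\delta\pi_1}{(1-2\delta)\pi_0}\Big)>0 .$$
We use a two-stage procedure of the type studied in [5]. Let $R_0=\{i:p_i\le\delta\alpha/m\}$. Let $R$ be the step-up procedure with thresholds $(1-\delta)\alpha r/((m-|R_0|)\vee1)$.

Except on an event of probability at most $\delta\alpha$, the set $R_0$ contains no true null, and then $m-|R_0|\ge|\mathcal H_0|$. Since $|R|$ is nonincreasing in $\mathbf p$, (2) shows that $R$ is PRDS-valid at level $\alpha$.

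Put $t=(1-2\delta)\alpha\pi_1/(\pi_0+\delta\pi_1)<1$. Take $\theta_i=\pi_1$, and let $F_i$ be the mixture of the uniform laws on $[0,\delta\alpha/m]$ and $[0,t]$ with weights $1-\delta$ and $\delta$.

As $m\to\infty$, the threshold at volume $|\mathcal H_1|$ tends in probability to $(1-\delta)\alpha\pi_1/(\pi_0+\delta\pi_1)>t$. So $R\supset\mathcal H_1$ with probability tending to one. For $r=\pi_1m$, the middle inequality of (10) gives $\mathrm{Pow}_r(R)/r\ge1-\alpha-o(1)$. On the other hand, every $\mathbf w$ satisfies
$$\mathrm{Pow}_r(x\bar\alpha,\mathbf w)/r\le1-\delta+\delta\pi_1x\bar\alpha/t=1-2c .$$

*(ii)* Take $K$ groups of $n$ hypotheses and $t\in(0,1)$. With probability $\alpha$, let $R$ select a group with the most $p$-values below $t$ and reject those. Otherwise let $R$ be empty. Its FDR never exceeds $\alpha$.

In model $j$, let $\theta_i=\pi_1$ and let $F_i$ be uniform on $[0,t]$ in group $j$, with $\theta_i=0$ elsewhere. For $r=\pi_1n$ and $n\to\infty$, in each of these models,
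$$\mathrm{Pow}_r(R)/r\to\alpha\pi_1/(\pi_1+\pi_0t).$$
Any $\mathbf w$ gives total weight at most $m/K$ to some group. In the corresponding model, $\mathrm{Pow}_r(a,\mathbf w)/r\le\pi_1a/(Kt)$. Choose $t$ small, then $K$ large, then $n$ large. ∎

### 6.5 Proof of Theorem 4.1: lower bounds

We construct groups $j=1,\dots,K$, with numbers $k_j\ge4$, $t_j\in(0,\alpha]$ and $\theta_j\le1/2$. Group $j$ has $n_j=\lceil\alpha k_j/t_j\rceil$ hypotheses with a common alternative $F^{(j)}$. The remaining hypotheses have the uniform alternative. We require
$$\theta_jF^{(j)}(t)\ge t/\alpha\qquad(0\le t\le t_j),\tag{11}$$
$$\frac{\theta_jn_l}{k_j}F^{(l)}\Big(\frac{\alpha xk_j}{n_l}\Big)\le3e^{-|j-l|/8}(x^{1/4}+x^{3/4})\qquad(x\ge0).\tag{12}$$

**These conditions imply $A(\mathbf F)\ge c\min(1,\alpha K)$ for a universal $c>0$.** At $\theta=\theta_j$, spread all the weight evenly over group $j$. By (11), the level set at volume $\lfloor k_j\rfloor$ has mean size at least $\lfloor k_j\rfloor$. So $k^\star(\theta_j)\ge\lfloor k_j\rfloor$, by Lemma A.2(b). An adaptive $R$ therefore satisfies $\mathbb P(|R|\ge k_j/8)\ge1/2$.

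Suppose that $R$ is PRDS-valid at a level $a\le1/80$. Apply Theorem 3.1 with $\pi_0=1/2$, for which $\varepsilon\le12a$. By (10) at $r=k_j/8$, there is $v$ with $\sum_iv_i=2a$ such that, for every $j$,
$$\frac{\theta_j}{k_j}\sum_iF_i(v_ik_j)\ge\frac1{16}-\frac{3a}2 .$$
The hypotheses outside the groups contribute at most $a$ to the left side. So the groups contribute at least $1/32$.

Let $\alpha x_l$ be the sum of the $v_i$ over group $l$, and let $\bar x$ be the average of the $x_l$. Use concavity within each group and (12), sum over $j$, and use $\sum_{d\in\mathbb Z}e^{-|d|/8}<17$. This gives
$$\frac K{32}\le51\sum_l(x_l^{1/4}+x_l^{3/4})\le51K(\bar x^{1/4}+\bar x^{3/4}).$$
So $\bar x$ is bounded below by a universal constant, and $2a\ge\alpha K\bar x$ proves the claim.

**Concave alternatives.** Take $K=\lfloor\log_4m\rfloor-1$ and
$$k_j=4^j,\qquad\theta_j=2^{j-K-1},\qquad t_j=\alpha\theta_j.$$
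Let $F^{(j)}$ be uniform on $[0,t_j]$. Then $n_j=2^{j+K+1}$, so $\sum_jn_j\le m$, and (11) holds.

The left side of (12) is $\min(2^{l-j},2^{j-l}x)$. Bounding this minimum by a geometric mean with exponents $1/4$ and $3/4$ gives at most $2^{-|j-l|/2}(x^{1/4}+x^{3/4})$. This proves (12).

**Gaussian alternatives.** Take $K=\lfloor\sqrt{\log m}/3\rfloor$ and
$$k_j=e^{3+K(K-j)},\qquad y_j=\log\frac2\alpha+\frac{Kj}4+\frac{j^2}8,\qquad\kappa_j=\frac14+\frac j{4K},\qquad\theta_j=\frac{e^{-y_j}}\alpha .$$
Lemma A.3(a) gives a Gaussian alternative $F^{(j)}$ and a point $t_j\in[c'e^{-3y_j},e^{-y_j}]$ at which its density equals $e^{y_j}$. This proves (11). Integrating the bound in that lemma gives
$$F^{(j)}(t)\le2e^{y_j}t_j(t/t_j)^{1-\kappa_j}.$$
Since $n_lt_l\le2\alpha k_l$, the left side of (12) is at most
$$2e^{y_l-y_j}(2k_l/k_j)^{\kappa_l}x^{1-\kappa_l}\le3e^{y_l-y_j+\kappa_lK(j-l)}x^{1-\kappa_l}=3e^{-(j-l)^2/8}x^{1-\kappa_l}.$$
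As $1-\kappa_l\in[1/2,3/4]$, this proves (12). Finally,
$$\sum_jn_j=O(\alpha^{-2}e^{3K^2})=O(m^{5/6}),$$
which is at most $m$ for large $m$. ∎

### 6.6 Proof of Theorem 4.1: upper bounds

Rejecting everything shows that $A(\mathbf F)\le1$. For adaptivity we need only consider $\theta$ with $k=k^\star(\theta)\ge4$. Let $\mathbf w$ attain $k^\star(\theta)$ and put $b_i=\alpha w_ik/m$.

We first show that $\sum_iG_i(b_i)\ge k/2$. The variables $G_i(p_i)$ are independent and uniform. If $|\mathbf{LSU}_\alpha(\mathbf w)|=r\ge k$, then by concavity $r$ of them satisfy $G_i(p_i)\le G_i(b_i)r/k$. A weighted step-up procedure at level $\sum_iG_i(b_i)/k$, applied to these variables, then makes a rejection. By (2) under the global null, the probability of this is at most that level. It is also at least $1/2$.

**Part (iii).** Let $t(r)\in[0,1]^m$ maximize $\sum_iF_i(t_i)$ subject to $\sum_it_i=8\alpha r$. Allocating the budget in decreasing order of the densities gives maximizers that are nondecreasing in $r$.

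At $r=\lfloor k/4\rfloor\ge k/8$ we have $\sum_iG_i(t_i(r))\ge\sum_iG_i(b_i)\ge k/2$. The corrected thresholds of Section 2.2 are at least $t_i(r)/2$. By concavity, their level set at volume $r$ has mean size at least $k/4\ge r$. Lemma A.2(b) gives adaptivity.

**Reduction of (i) and (ii) to a covering problem.** For $s\in[0,\log m]$, which corresponds to the volume $me^{-s}$, put
$$E_{\mathbf w}(s)=\frac{e^s}{\alpha m}\sum_iF_i(\alpha w_ie^{-s})=\frac1m\sum_{i:w_i>0}w_i\int_0^1f_i(\alpha w_iue^{-s})\,du,\qquad E^\star=\max_{\mathbf w}E_{\mathbf w}.$$
These functions are continuous and nondecreasing, and $1\le E^\star\le m/\alpha\le m^2$. Say that $\mathbf w$ *covers* $s$ if $E_{\mathbf w}(s)\ge E^\star(s)/2$.

Suppose that $\mathbf w^1,\dots,\mathbf w^J$ together cover $[0,\log m]$, and put $v_i=\alpha(1+\sum_lw^l_i)/m$. Treating the uniform part and the alternative part of $G_i$ separately gives
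$$\sum_iG_i(v_ik)\ge\frac12\sum_iG_i(b_i)\ge\frac k4 .$$
By Lemma A.2(b), with probability at least $1/2$ the set $\{i:p_i\le v_ik\}$ has at least $\lfloor k/4\rfloor\ge k/8$ elements. By (1), the weighted step-up procedure with thresholds $8v_ir$ is therefore adaptive. Hence $A(\mathbf F)\le8\alpha(J+1)$.

Since $e^{-s}E^\star(s)$ is nonincreasing, a maximizer at $s$ covers $[s,s+\log2]$. So $J=O(\log m)$ always suffices, which proves (i).

**Covering in the Gaussian case.** On an interval where $E^\star$ varies by a factor of at most $2$, a maximizer at the left end covers the whole interval. So six vectors cover $\{E^\star\le e^4\}$. It remains to cover the intervals
$$I_T=\{s:\ e^{2T}\le E^\star(s)\le e^{4T}\},\qquad T=2,4,8,\dots,\quad T\le\log m .$$

Define $\tilde E_{\mathbf w}$ by the integral formula for $E_{\mathbf w}$, with $f_i\vee e^T$ in place of $f_i$. Then $E_{\mathbf w}\le\tilde E_{\mathbf w}\le E_{\mathbf w}+e^T$. By Lemma A.3(b) and Minkowski's inequality,
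$$h_{\mathbf w}=T\,\tilde E_{\mathbf w}^{1/T}\qquad\text{and}\qquad h=\max_{\mathbf w}h_{\mathbf w}$$
are convex and nondecreasing. On $I_T$ we have $e^2\le h/T\le2e^4$. Since $e^{-s}\tilde E_{\mathbf w}(s)$ is nonincreasing, the slope of $h$ on $I_T$ is at most $h/T\le2e^4$.

Split $I_T$ where this slope crosses $\sigma=\sqrt{T/\log m}$.

- The first part has length at most $\log m$, and the slope varies by at most $\sigma$.
- The second part has length at most $2e^4T/\sigma$, and the slope varies by at most $2e^4$.

In both parts, the length times the slope variation is $O(\sqrt{T\log m})$. Cut a part into $n$ equal lengths, and also at $n-1$ equally spaced values of the slope. This gives at most $2n$ pieces, and inside each piece the bound on the product is divided by $n^2$. Hence $O((T\log m)^{1/4})$ pieces suffice to make every product at most $1$.

In each piece, take an interior point $s_0$ and a vector $\mathbf w$ with $h_{\mathbf w}(s_0)=h(s_0)$. (A piece reduced to one point is covered by a maximizer at that point.) A supporting line of $h_{\mathbf w}$ at $s_0$ also supports $h$. So $h_{\mathbf w}\ge h-1$ on the piece, and there
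$$E_{\mathbf w}\ge(h/T)^T(1-1/h)^T-e^T\ge(1-e^{-2})E^\star-e^{-2}E^\star\ge E^\star/2 .$$
Summing over the dyadic values of $T$ gives $J=O(\sqrt{\log m})$, which proves (ii). ∎

## Appendix

## A Technical lemmas

**Lemma A.1.** *For every $M\ge0$ there are $\tau>0$ and an integer-valued variable $N\ge0$ with generating function*
$$\psi(z)=a_0+a_1z+a_2e^{\Lambda(z-1)}\qquad(a_0,a_1\ge0,\ a_2>0)$$
*such that $\tau M\le1$, $\tau\le\Lambda$, and*
$$\frac{\psi'(0)}{\psi(0)}\le\frac{\psi'(z)}{\psi(z)}\le\tau\qquad(\pi_0\le z\le1),\tag{13}$$
$$\frac{1+\tau\pi_1}{\mathbb P(N=1)}+2\pi_1\le M+C.\tag{14}$$

*Proof.* First let $N$ be Poisson with mean $\Lambda=\tau=1/(1+M)$. Then (13) holds with equalities. Since $e^\tau\le1+(e-1)\tau$, the left side of (14) is at most $M+e+(e+2)\pi_1$. This settles the case $C=e+5\pi_1$, which includes all $\pi_1\ge1/24$.

Now let $\delta=(24\pi_1)^{1/3}\le1$ and
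$$\Lambda=4/\delta^2,\qquad\tau=1/(M+\delta),\qquad\nu=1/(M+3\delta).$$
Take $\psi=\chi/\chi(1)$, where
$$\chi(z)=1+\nu z+(1+\delta)\nu^2\Lambda^{-1}e^{\Lambda(z-1)} .$$
Clearly $\tau M\le1$ and $\tau\le\Lambda$. Also $\nu/\Lambda\le\delta/12$, $\Lambda\pi_1=\delta/6$, and $1\le\chi\le2/\delta$ on $[0,1]$. We have
$$\chi'(z)-\nu\chi(z)=\nu^2\big[(1+\delta)(1-\nu/\Lambda)e^{\Lambda(z-1)}-z\big].$$
At $z=0$ the bracket is at most $2e^{-\Lambda}\le1/\Lambda$. On $[\pi_0,1]$ it is at least $(1+\delta)(1-\delta/4)-1\ge\delta/2$. Hence, on that interval,
$$\chi'(0)/\chi(0)\le\nu+\nu^2/\Lambda\le\chi'(z)/\chi(z).$$
On the same interval,
$$\frac{\chi(z)}{\chi'(z)}\ge\frac{1+\nu z}{\nu+(1+\delta)\nu^2}=\frac1\nu-\frac{1+\delta-z}{1+(1+\delta)\nu}\ge\frac1\nu-2\delta=\frac1\tau .$$
This proves (13).

Finally, $1/\mathbb P(N=1)\le\chi(1)/\nu\le M+1+19\delta/6$, and so $\tau/\mathbb P(N=1)\le5/\delta$. The left side of (14) is therefore at most
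$$M+1+\frac{19\delta}6+\frac{5\pi_1}\delta+2\pi_1\le M+1+\frac{83\delta}{24}\le M+1+10\pi_1^{1/3}.\qquad∎$$

**Lemma A.2.** *Let $X$ be a sum of independent Bernoulli variables.*

*(a) If $0\le x\le y\le\mathbb EX$ and $y>0$, then $\mathbb P(X<x)\le e^{-(y-x)^2/(2y)}$.*

*(b) If $n\le\mathbb EX$ is an integer, then $\mathbb P(X\ge n)\ge1/2$.*

*Proof.* Lower the success probabilities until the mean equals $y$ or $n$. Then (a) is Chernoff's bound. Part (b) is the theorem of Jogdeo and Samuels [12] that an integer mean of such a sum is a median. ∎

**Lemma A.3.** *Let $f_\mu(t)=\exp(\mu\overline\Phi^{-1}(t)-\mu^2/2)$ on $(0,1)$, and $f_\mu=0$ on $[1,\infty)$.*

*(a) For $y\ge\log2$ and $\kappa\in[1/4,1/2]$, there are $\mu>0$ and $t_0\in[c'e^{-3y},e^{-y}]$ such that $f_\mu(t_0)=e^y$ and $f_\mu(t)\le e^y(t/t_0)^{-\kappa}$ for all $t>0$. Here $c'>0$ is universal.*

*(b) For $\mu\ge0$ and $T>0$, the function $s\mapsto(f_\mu(e^{-s})\vee e^T)^{1/T}$ is convex and nondecreasing on $\mathbb R$.*

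*Proof.* Let $\mathfrak m(z)$ be the Mills ratio, that is, $\overline\Phi(z)$ divided by the normal density. It is decreasing and satisfies $\mathfrak m'=z\mathfrak m-1$. By [8], $z/(1+z^2)\le\mathfrak m(z)\le1/z$ for $z>0$.

Put $z=\overline\Phi^{-1}(e^{-s})$ and $\ell(s)=\log f_\mu(e^{-s})=\mu z-\mu^2/2$. Then
$$\ell'=\mu\,\mathfrak m(z),\qquad\ell''=-\mu\,\mathfrak m(z)(1-z\,\mathfrak m(z))\le0 .$$

(a) Put $\mu(z)=\kappa/\mathfrak m(z)$. The function $\mu(z)z-\mu(z)^2/2$ is negative at $0$. For $z\ge1$ we have $\mu(z)\in[z/4,z]$, so this function is at least $7z^2/32$. It therefore equals $y$ at some $z_0\in(0,\sqrt{32y/7}\,]$.

Take $\mu=\mu(z_0)$ and $t_0=\overline\Phi(z_0)$. Then $t_0\ge c'e^{-3y}$ because $z_0^2/2\le16y/7$, and $t_0\le e^{-y}$ because $t_0f_\mu(t_0)\le1$. The concave function $\ell$ has slope $\kappa$ at $-\log t_0$. Its tangent there gives the stated bound.

(b) The function is constant until $\ell$ reaches $T$, and equals the increasing function $e^{\ell/T}$ afterwards. In that range $z>0$ and $T\le\mu z$, so
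$$T\ell''+(\ell')^2\ge\mu^2\mathfrak m(z)\big((1+z^2)\mathfrak m(z)-z\big)\ge0 .$$
Hence $e^{\ell/T}$ is convex there, and the slope increases at the junction. ∎
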